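\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\zIP}{z_{\mathrm{IP}}}
\newcommand{\zLC}{z_{\mathrm{LC}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{On the Strength of Lifted Lagrangian Cuts for Two-Stage Stochastic Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Luedtke proved that Lagrangian cuts raise the Benders relaxation of a two-stage stochastic integer program exactly to the nonanticipative Lagrangian dual bound. We extend this equality to cuts in lifted spaces, and determine how far the resulting bound can be from the optimal value for covering problems with $n$ binary first-stage variables. The worst-case ratio is $n/4+O(1)$ for ordinary Lagrangian cuts and $\Theta(\min\{n,n^2/k^2\})$ for cuts of degree $k$. The previous guarantee for degree $k<n$ grows linearly with the number of scenarios, whereas ours does not depend on it. For the best lifted space of dimension $M$, the ratio is $\Theta(\min\{n,n^2/\log^2M\})$. If the space may depend on the first-stage costs, we find the exact exponential growth rate of the dimension needed for any fixed ratio.
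\end{abstract}

\section{Introduction}

We study the quality of the bounds that Lagrangian cuts provide for two-stage stochastic integer programs (SIPs). Given a finite scenario set $S$ with probabilities $p_s>0$, such a problem has the form
\begin{equation}\label{SIP}
\zIP=\min_{x\in X}\Big\{c^\top x+\sum_{s\in S}p_sQ_s(x)\Big\},\qquad
Q_s(x)=\min_y\{(q^s)^\top y:(x,y)\in K^s\}.
\end{equation}
The set $X\subseteq\bR^n$ imposes integrality on the first stage, and the mixed-integer linear set $K^s$ collects all first-stage constraints and all constraints of scenario $s$. We assume that the data are rational, that \eqref{SIP} is feasible, and that $Q_s>-\infty$. The value $Q_s(x)=+\infty$ is allowed.

Zou et al.\ \cite{ZAS} introduce Lagrangian cuts for multistage problems, and Rahmaniani et al.\ \cite{BDD} use them to strengthen Benders decomposition. Each cut is obtained from a single-scenario mixed-integer program (MIP). Chen and Luedtke \cite{CL} prove that the bound $\zLC$ given by all these cuts equals the dual decomposition bound $z_D$ of Car{\o}e and Schultz \cite{CS}. Their theorem does not say how large the remaining gap to $\zIP$ is, or what it costs to reduce it.

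Several ways of reducing this gap are now known. Van der Laan and Romeijnders \cite{LR} propose scaled cuts, Deng and Xie \cite{DX} propose ReLU cuts, and Zhang and Jiang \cite{ZJ} use nonlinear terms in dual decomposition. Closest to our work, Cifuentes et al.\ \cite{CDX} dualize nonanticipativity constraints for all monomials of degree at most $k$ in the binary first-stage variables. They prove strong duality for $k=n$, and for covering problems they bound the ratio of $\zIP$ to the dual bound by
\begin{equation}\label{CDXbound}
1+(1-k/n)(|S|-1)
\end{equation}
\cite[Corollary 1]{CDX}. Angulo and Dey \cite{AD} allow other nonlinear functions, and show that exponentially many functions from certain families can be needed to close the gap completely. Dey et al.\ \cite{DMX} analyze dual decomposition on random packing instances.

Our aim is to determine the trade-off between the size of the space in which single-scenario cuts are written and the bound they give. We make the following contributions. The ratios below are worst-case ratios of $\zIP$ to the cut bound over covering SIPs, which are defined in Section \ref{sec:mono}.
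\begin{enumerate}
\item We extend the equality $\zLC=z_D$ to lifted cuts (Theorem \ref{thm:eq}). For ordinary Lagrangian cuts, we show that the ratio lies between $n/4+1/2$ and $n/4+2$ (Proposition \ref{prop:one}).
\item For cuts of degree $k$, we bound the ratio by
\[
1+(1-k/n)\min\{n,\,64n^2/k^2\},
\]
which removes the number of scenarios from \eqref{CDXbound}. We prove that the ratio is $\Theta(\min\{n,n^2/k^2\})$ for every $1\le k\le n$ (Theorems \ref{thm:degup} and \ref{thm:deg}).
\item We prove that the best ratio attainable with a lifted space of dimension $M$, spanned by arbitrary functions, is $\Theta(\min\{n,n^2/\log^2M\})$ (Theorems \ref{thm:dimup} and \ref{thm:dim}). In particular, no fixed space of dimension $2^{O(\sqrt n)}$ improves the ratio of ordinary Lagrangian cuts by more than a constant factor.
\item If the space may depend on $c$, we show that the dimension needed for a fixed ratio $\alpha>1$ is $(1+(\alpha-1)^{\alpha-1}/\alpha^\alpha)^{n+o(n)}$ (Theorem \ref{thm:cost}).
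\end{enumerate}
The extension of the equality follows the argument of \cite{CL}. The matching bounds in Theorems \ref{thm:deg} and \ref{thm:dim} are the main results. Their proofs borrow tools from polynomial approximation and communication complexity, which we credit where they are used.

\section{Preliminaries}

\subsection{Lagrangian Cuts and Dual Decomposition}

A Benders model represents $Q_s(x)$ by a variable $\theta_s$. For $(\pi,\pi_0)\in\bR^n\times\bR_+$, the corresponding \emph{Lagrangian cut} is
\[
\pi^\top x+\pi_0\theta_s\ge\inf\{\pi^\top x'+\pi_0(q^s)^\top y:(x',y)\in K^s\}.
\]
Let $\zLC$ be the infimum of $c^\top x+\sum_sp_s\theta_s$ subject to all these cuts. The nonanticipative Lagrangian dual bound is
\[
z_D=\sup\Big\{\sum_{s\in S}p_s\inf_{x\in X}\big(c^\top x+Q_s(x)+(\lambda^s)^\top x\big):\sum_{s\in S}p_s\lambda^s=0\Big\}.
\]

\begin{thm}[Chen and Luedtke \cite{CL}]\label{thm:CL}
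For problem \eqref{SIP}, $\zLC=z_D$.
\end{thm}

\subsection{Monotone and Covering Problems}\label{sec:mono}

We call \eqref{SIP} \emph{monotone} if $X=\{0,1\}^n$, $c\ge0$, and every $Q_s$ is nonincreasing on $X$. The server location problem SSLP, as formulated in \cite{CL}, is an example. A monotone SIP with $Q_s\ge0$ for all $s$ is a \emph{covering SIP}. This class contains the two-stage covering problems of \cite{CDX} and permits mixed-integer recourse.

We identify $x\in\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$ and write $|x|$ for its size. The space of polynomial functions of degree at most $k$ is denoted by $\cP_k$. For a finitely supported signed measure $\mu$ we write $\ip{\mu}{f}=\sum_x\mu(x)f(x)$, with $0\cdot\infty=0$. The symbol $\log$ denotes the logarithm to base 2, and constants in $O$, $\Omega$ and $\Theta$ are absolute.

All our lower bounds use one family of instances. For $0\le\ell<n$, the hitting set problem $\HS(n,\ell)$ has $c=(1,\dots,1)$ and one equally likely scenario for each $\ell$-element set $R\subseteq[n]$, with
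\[
Q_R(x)=\min\Big\{n|S|\,y:\ y+\sum_{i\notin R}x_i\ge1,\ y\ge0\Big\}.
\]
Declaring $y$ binary gives the same function on $X$. We have $Q_R(x)=0$ unless $x\subseteq R$. Every $x$ with $|x|\le\ell$ has expected recourse cost at least $n$, so $\zIP=\ell+1$.

\section{Lifting of Lagrangian Cuts}

A \emph{lifting} is a finite-dimensional space $\cL$ of real functions on $X$ that contains $\cP_1$. Choose a vector of functions $\phi$ whose first $n$ entries are $x_1,\dots,x_n$ and whose entries, together with the constant $1$, form a basis of $\cL$. The master problem represents $\phi(x)$ by a vector $\xi$ of variables, the first $n$ of which are $x$. For $\pi_0\ge0$ and any $\pi$, the \emph{lifted Lagrangian cut} is
\begin{equation}\label{cut}
\pi^\top\xi+\pi_0\theta_s\ge\inf\{\pi^\top\phi(x')+\pi_0(q^s)^\top y:(x',y)\in K^s\}.
\end{equation}
Its right-hand side still involves only one scenario. When $\cL=\cP_k$ we speak of cuts of degree $k$.

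Let $\zLC(\cL)$ be the infimum of $c^\top x+\sum_sp_s\theta_s$ subject to all cuts \eqref{cut}, and let
\[
z_D(\cL)=\sup\Big\{\sum_{s\in S}p_s\inf_{x\in X}\big(c^\top x+Q_s(x)+f_s(x)\big):f_s\in\cL,\ \sum_{s\in S}p_sf_s=0\Big\}.
\]
A family $(\mu_s)_{s\in S}$ of finitely supported probability measures on $X$ is \emph{$\cL$-consistent} if $\ip{\mu_s}{f}$ is independent of $s$ for each $f\in\cL$. Define also
\[
U^s=\conv\{(\phi(x),\theta):(x,y)\in K^s,\ \theta\ge(q^s)^\top y\}.
\]
This set is a polyhedron if $\cL=\cP_1$, since the data are rational, and it is a polyhedron for every lifting if $X$ is finite. The next result therefore contains Theorem \ref{thm:CL}. Its second equality is the usual primal form of a Lagrangian dual, as in \cite{CS,AD}.

\begin{thm}\label{thm:eq}
If every $U^s$ is a polyhedron, then
\begin{equation}\label{primal}
\zLC(\cL)=z_D(\cL)=\inf\Big\{\sum_{s\in S}p_s\ip{\mu_s}{c^\top x+Q_s}:(\mu_s)\text{ is $\cL$-consistent}\Big\}.
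\end{equation}
\end{thm}
\begin{proof}
The direction $(0,1)$ is a recession direction of $U^s$, so each valid inequality for $U^s$ has $\pi_0\ge0$ and is implied by a cut \eqref{cut}. The cuts are themselves valid for $U^s$, and hence describe it. Thus
\[
\zLC(\cL)=\inf\Big\{\sum_sp_s(c^\top x^s+\theta_s):(\xi^s,\theta_s)\in U^s,\ \xi^s=\xi,\ s\in S\Big\},
\]
where $x^s$ consists of the first $n$ entries of $\xi^s$. This is a feasible linear program. Dualizing $\xi^s=\xi$ with multipliers $p_s\lambda^s$ preserves its value and gives $z_D(\cL)$, with $f_s=(\lambda^s)^\top\phi$; constant terms in the $f_s$ cancel. Finally, $(\xi,\theta)\in U^s$ if and only if $\xi=\ip{\mu}{\phi}$ and $\theta\ge\ip{\mu}{Q_s}$ for some finitely supported probability measure $\mu$.
\end{proof}

From now on $X=\{0,1\}^n$, so the infimum in \eqref{primal} is attained. We measure the strength of a lifting by
\[
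\Gamma(\cL)=\inf\{\alpha\ge1:\zIP\le\alpha\,\zLC(\cL)\text{ for all covering SIPs on }\{0,1\}^n\},
\]
and set $\Gamma_M=\inf\{\Gamma(\cL):\dim\cL\le M\}$ for $n+1\le M\le2^n$.

Without monotonicity there is no finite guarantee for any degree $k<n$. To see this, take $c=0$ and two equally likely scenarios whose recourse functions are the indicators of odd and of even $|x|$. Then $\zIP=1/2$. The uniform measures on even sets and on odd sets are $\cP_k$-consistent, so $\zLC(\cP_k)=0$.

We first locate the bound of Theorem \ref{thm:CL} on this scale.

\begin{prop}\label{prop:one}
We have $n/4+1/2\le\Gamma(\cP_1)\le n/4+2$.
\end{prop}
\begin{proof}
Let $j=\lceil n/2\rceil$ and consider $\HS(n,n-j)$. Let $\mu_R$ select one uniform element outside $R$, and each element of $R$ with probability $1/j$. All marginals equal $1/j$, so $\zLC\le n/j$. The ratio is at least $j(n-j+1)/n\ge n/4+1/2$.

For the upper bound, let $\alpha=n/4+2$ and let $(\mu_s)$ be optimal in \eqref{primal}, with common mean $\bar x$. Put $I=\{i:\bar x_i<1/\alpha\}$ and consider
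\[
\max\Big\{\sum_{i\in I}c_iv_i:\sum_{i\in I}\bar x_iv_i\le\frac n{4\alpha},\ v\in[0,1]^I\Big\}.
\]
The point $v_i=1-\alpha\bar x_i$ is feasible. Let $Z$ be the support of an optimal vertex and let $\tilde x=[n]\setminus Z$. Then $\sum_{i\in Z}c_i\ge\sum_{i\in I}c_i(1-\alpha\bar x_i)$, which gives $c^\top\tilde x\le\alpha c^\top\bar x$. A vertex has at most one fractional entry, so $\sum_{i\in Z}\bar x_i\le n/(4\alpha)+1/\alpha=1-1/\alpha$. Hence $\mu_s(x\subseteq\tilde x)\ge1/\alpha$. As $Q_s$ is nonnegative and nonincreasing, $Q_s(\tilde x)\le\alpha\ip{\mu_s}{Q_s}$ for all $s$.
\end{proof}

\section{Upper Bounds on the Gap}

We say that $\cL$ \emph{has factor} $\alpha\ge1$ if every monotone SIP satisfies
\begin{equation}\label{factor}
\zLC(\cL)\ge\min_{x\in X}\Big\{\frac1\alpha\,c^\top x+\sum_{s\in S}p_sQ_s(x)\Big\}.
\end{equation}
This implies $\Gamma(\cL)\le\alpha$. Since only the first-stage cost is discounted, \eqref{factor} is also meaningful when recourse costs are negative, as in SSLP.

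\subsection{General Framework}

Our rounding procedure keeps the $w$ most expensive items of a solution and buys every cheaper item. To apply it to all scenarios at once, the lifting must approximately determine the distribution of these $w$ items. The idea is motivated by the quantum algorithm of D\"urr et al.\ \cite{DHHM} for finding the smallest entries of a list.

Let $r$ be an odd positive integer and let $\delta\in[0,1]$. An \emph{$(r,\delta)$-test} is a family of functions $G_B:\{0,1\}^n\to[0,1]$, one for each $B\subseteq[n]$, such that, with $u=|x\cap B|$,
\begin{equation}\label{test}
G_B(x)\ge1-\delta\quad\text{if }u=0,\qquad G_B(x)\le\Big(\frac r{3u}\Big)^{2r+2}\quad\text{if }u>r.
\end{equation}

\begin{prop}\label{prop:round}
Let $1\le k\le n$ and $\cL\supseteq\cP_k$. Then $\cL$ has factor $1+n-k$. If, for some $(r,\delta)$-test, $\cL$ also contains $fG_B$ for all $f\in\cP_{2r+2}$ and $B\subseteq[n]$, then $\cL$ has factor
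\[
1+(n-k)\Big(\delta+\frac2{r+2}\Big).
\]
\end{prop}
\begin{proof}
Number the variables so that $c_1\ge\dots\ge c_n$. Let $(\mu_s)$ be optimal in \eqref{primal}, with common mean $\bar x$. To prove factor $\alpha$, it suffices to find a probability measure $\nu$ with
\begin{equation}\label{goal}
\ip{\nu}{c^\top x}\le\alpha c^\top\bar x,\qquad\ip{\nu}{Q_s}\le\ip{\mu_s}{Q_s}\quad(s\in S).
\end{equation}
We begin with the second claim. Put $w=r+2$ and $\eta=\delta+1/w$.

\emph{Step 1: approximating the most expensive items.}
Let $x^+=x\cup\{n+1,\dots,n+w\}$, and let the \emph{head} $H(x)$ be the set of the $w$ smallest elements of $x^+$. Below, $H$ ranges over the sets that occur as heads. With $B(H)=\{i\in[n]\setminus H:i<\max H\}$, we have $H(x)=H$ if and only if $H\cap[n]\subseteq x$ and $x\cap B(H)=\emptyset$. Define
\[
f_H(x)=G_{B(H)}(x)\prod_{i\in H\cap[n]}x_i\ \prod_{j=1}^r\Big(1-\frac uj\Big),\qquad u=|x\cap B(H)|.
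\]
Then $f_H\in\cL$, because $w+r=2r+2$. The last product is $1$ for $u=0$, is $0$ for $1\le u\le r$, and is $-\binom{u-1}r$ for $u>r$. Hence $f_H(x)\le\one[H(x)=H]$. We claim that
\begin{equation}\label{error}
\sum_{H:\min H=i}\big(\one[H(x)=H]-f_H(x)\big)\le\eta x_i\qquad(i\in[n]).
\end{equation}
All terms vanish if $x_i=0$. Otherwise the term $H=H(x)$, if present, is at most $\delta$. Any other nonzero term has $H\subseteq x^+$ and $u>r$. For given $u$, the element $\max H$ is the $(w+u)$th smallest element of $x^+$. Since $\min H=i$ is also fixed, there are at most $\binom{u+r}r$ choices of $H$. Now
\[
\binom{u+r}r\binom{u-1}r=\prod_{j=1}^r\frac{u^2-j^2}{j^2}\le\frac{u^{2r}}{(r!)^2}.
\]
By \eqref{test}, the other terms therefore sum to at most
\[
\frac{(r/3)^{2r+2}}{(r!)^2}\sum_{u>r}\frac1{u^2}\le\frac{(e/3)^{2r}}{18\pi}\le\frac1w.
\]
Here we used $(r!)^2\ge2\pi r(r/e)^{2r}$ and $(3/e)^{2r}\ge(6/5)^r\ge1+r/5$. This proves \eqref{error}.

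\emph{Step 2: extracting a common part.}
Partition $\{0,1\}^n$ into classes $C$ according to the pair $(x\cap[k],H(x))$, and let $m_C=\min_s\mu_s(C)$. Write $\mu_s=\mu_s'+\rho_s$, where both parts are nonnegative and $\mu_s'(C)=m_C$ for every class.

The measures $\mu_s$ have the same marginal on the first $k$ coordinates, since $\cL\supseteq\cP_k$. So do the $\mu_s'$, and hence so do the $\rho_s$. If the head $H$ of a class satisfies $\max H\le k$, membership in the class depends only on $x\cap[k]$, and so $\rho_s(C)=0$. If $\max H>k$, then $H(x)=H$ forces $x\cap[k]=H\cap[k]$, so $C=\{x:H(x)=H\}$. In this case consistency gives $m_C\ge\ip{\mu_s}{f_H}$ for every $s$. Integrating \eqref{error} with respect to $\mu_s$ now yields
\begin{equation}\label{resid}
\rho_s(\min x=i)\le\eta\bar x_i\qquad(i\in[n],\ s\in S).
\end{equation}

\emph{Step 3: rounding.}
We take $\nu=\nu_1+\nu_2+\nu_3$, where the three parts are independent of $s$.

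The measure $\nu_1$ puts mass $m_C$ on the union of the members of $C$. If the head $H$ of $C$ has $\max H>n$, the class has one member. Otherwise its members agree up to index $\max\{k,\max H\}$. There are at most $n-k$ later items, and each costs at most $c_{\max H}\le c^\top x/w$ for every $x\in C$. Thus
\[
\ip{\nu_1}{c^\top x}\le\Big(1+\frac{n-k}w\Big)\ip{\mu_s'}{c^\top x}.
\]

For each nonempty $A\subseteq[k]$, the measure $\nu_2$ puts mass $\rho_s(x\cap[k]=A)$ on $A\cup\{k+1,\dots,n\}$. By \eqref{resid},
\[
\ip{\nu_2}{c^\top x}\le\ip{\rho_s}{c^\top x}+(n-k)\eta\sum_{i\le k}c_i\bar x_i.
\]
Both $\nu_1$ and $\nu_2$ arise from the corresponding parts of $\mu_s$ by moving mass to supersets, which does not increase $Q_s$.

The remaining mass is $\rho=\rho_s(x\cap[k]=\emptyset)$. Let $I_i=\{i,\dots,n\}$ for $k<i\le n+1$, so that $I_{n+1}=\emptyset$. Let $\nu_3$ be the measure of total mass $\rho$ on this chain with
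\[
\sum_{j=k+1}^i\nu_3(I_j)=\min\Big\{\rho,\ \eta\sum_{j=k+1}^i\bar x_j\Big\}\qquad(k<i\le n).
\]
Then $\ip{\nu_3}{c^\top x}\le(n-k)\eta\sum_{i>k}c_i\bar x_i$. Moving each nonempty $x$ in the remaining part of $\rho_s$ to $I_{\min x}$ gives a measure of mass $\rho$ on the same chain. By \eqref{resid}, its partial sums are at most those of $\nu_3$. Hence $\nu_3$ also arises by moving mass to supersets.

Adding the three estimates proves \eqref{goal} with $\alpha=1+(n-k)(1/w+\eta)$, as required. For the first claim, use Step 3 alone with $\nu_1=0$ and $\rho_s=\mu_s$. Then \eqref{resid} holds with $\eta=1$, and we obtain $\alpha=1+n-k$.
\end{proof}

\subsection{Choice of $\cL$}

We first construct a test from polynomials. Combining zeros at small integers with a Chebyshev-type factor, as $f_H$ then does, is a device from approximate inclusion--exclusion \cite{KLS}.

\begin{thm}\label{thm:degup}
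For $1\le k\le n$, the lifting $\cP_k$ has factor $1+(n-k)\min\{1,64n/k^2\}$.
\end{thm}
\begin{proof}
By the first claim of Proposition \ref{prop:round}, we may assume $k^2\ge64n$. Let $r$ be the largest odd integer with $16n(r+3)\le k^2$. Then $1\le r\le n/16$, so $d=\lceil\sqrt{3n/r}\rceil\le2\sqrt{n/r}$. The identity
\[
F(n\sin^2t)=\Big(\frac{\sin dt}{d\sin t}\Big)^2
\]
defines a polynomial $F$ of degree $d-1$ with $F(0)=1$ and $0\le F(u)\le\min\{1,n/(d^2u)\}$ for $0<u\le n$. Since $n/d^2\le r/3$, the functions $G_B(x)=F(|x\cap B|)^{2r+2}$ form an $(r,0)$-test. For $f\in\cP_{2r+2}$, the degree of $fG_B$ is at most
\[
(2r+2)d\le4(r+1)\sqrt{n/r}\le\sqrt{16n(r+3)}\le k.
\]
Maximality of $r$ gives $2/(r+2)\le4/(r+5)<64n/k^2$, and Proposition \ref{prop:round} applies.
\end{proof}

For $k\le n/2$, the dimension of $\cP_k$ is $2^{\Theta(k\log(n/k))}$. The logarithmic factor can be avoided with other functions. We use the following fact.

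\begin{quote}
For every $m$ there is a matrix $D_m$ of rank $2^{O(\sqrt m)}$, with entries in $[0,1]$ indexed by pairs of subsets of $[m]$, whose entries are at most $0.1$ on disjoint pairs and at least $0.9$ on intersecting pairs.
\end{quote}
Indeed, Aaronson and Ambainis \cite{AA} give a bounded-error protocol for disjointness with $O(\sqrt m)$ qubits of communication, and the acceptance probabilities of a $j$-qubit protocol without prior entanglement form a matrix of rank at most $4^j$ (see \cite{BW}).

\begin{thm}\label{thm:dimup}
For $n+1\le M\le2^n$, some lifting of dimension at most $M$ has factor $O(\min\{n,n^2/\log^2M\})$.
\end{thm}
\begin{proof}
Fix an odd $r\le n/4$ and consider the following random experiment for a pair $(x,B)$. At each level $j=0,\dots,\lfloor\log(n/r)\rfloor$, perform $40(j+1)r$ independent trials. A trial samples $m_j=\lceil3n/(2^jr)\rceil$ coordinates uniformly with replacement. It raises an alarm with probability equal to the entry of $D_{m_j}$ indexed by the sampled bits of $x$ and of $B$. The experiment accepts if, at every level, fewer than half of the trials raise an alarm.

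Let $u=|x\cap B|$. If $u=0$, Hoeffding's inequality bounds the rejection probability by $\sum_je^{-12(j+1)r}\le1/(2r+4)$. If $2^jr\le u<2^{j+1}r$, a trial at level $j$ raises an alarm with probability at least $0.9(1-e^{-3})>0.85$. The acceptance probability is then at most
\[
e^{-9(j+1)r}\le\tfrac12\,6^{-4(j+1)r}\le\tfrac12\Big(\frac r{3u}\Big)^{2r+2}.
\]

Fix all sampled coordinates. The conditional acceptance probability is affine in each trial's alarm probability. As a matrix indexed by $(x,B)$, it therefore has rank at most
\[
\prod_j(1+\operatorname{rank}D_{m_j})^{40(j+1)r}=2^{O(\sqrt{nr}\sum_j(j+1)2^{-j/2})}=2^{O(\sqrt{nr})}.
\]
As in Newman \cite{New}, we average over a limited number of samples. Let $\zeta=\frac12(r/(3n))^{2r+2}\le1/(2r+4)$. By Hoeffding's inequality and a union bound over the $4^n$ pairs, some average of $\lceil2n/\zeta^2\rceil$ of these matrices is entrywise within $\zeta$ of the acceptance probability. Its columns $G_B$ form an $(r,1/(r+2))$-test.

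Let $\cL$ be spanned by $\cP_1$ and the products $fG_B$ with $f\in\cP_{2r+2}$. Both $\lceil2n/\zeta^2\rceil$ and $\dim\cP_{2r+2}\le(en/(2r+2))^{2r+2}$ are $2^{O(\sqrt{nr})}$. Hence $\dim\cL\le2^{C\sqrt{nr}}$ for an absolute constant $C\ge2$. By Proposition \ref{prop:round} with $k=1$, this lifting has factor $\min\{n,1+3n/(r+2)\}$.

If $\log M<C\sqrt n$, the lifting $\cP_1$ proves the theorem. Otherwise take the largest odd $r$ with $C\sqrt{nr}\le\log M$. Then $r\le n/4$ and $r+2>\log^2M/(C^2n)$, which gives the result.
\end{proof}

\section{Lower Bounds on the Gap}

\subsection{Polynomial Liftings}

To bound $\zLC(\cP_k)$ from above on $\HS(n,\ell)$, we seek a measure with small expected $|x|$ from which all mass on the subsets of any given $R$ can be removed without changing its moments. We first do this for degree of order $\sqrt n$. Related bounds of this order are known for the sum-of-squares rank of covering problems \cite{KPW} and for approximating a disjunction under a symmetric distribution \cite{FK}. Here we need exact cancellation and pointwise domination by one measure for many disjunctions at once. Our interpolation nodes are adapted from \v{S}palek \cite{Spa}.

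\begin{prop}\label{prop:block}
There is an integer $\kappa\ge2$ with the following property. For every integer $d\ge3$ and $m=2\kappa d^2$, there is a probability measure $\mu$ on $\{0,1\}^{2m}$ with $\ip{\mu}{|x|}\le2\kappa^2$ such that each $m$-element set $Z$ admits a signed measure $\psi$ satisfying
\[
|\psi|\le\mu,\qquad\psi(x)=\mu(x)\text{ if }x\cap Z=\emptyset,\qquad\ip{\psi}{f}=0\text{ for }f\in\cP_{d-1}.
\]
\end{prop}
\begin{proof}
Let $V=\{1,4,9,\dots,d^2\}\cup\{2,3,5,6\}$ and $\lambda_v=\prod_{v'\in V\setminus\{v\}}v'/(v'-v)$. Lagrange interpolation gives
\begin{equation}\label{interp}
P(0)=\sum_{v\in V}\lambda_vP(v)\qquad\text{whenever }\deg P<d.
\end{equation}
We have $|\lambda_v|\le\Lambda v^{-4}$ for an absolute constant $\Lambda$. Indeed, if $v=l^2$, the factors from the other squares have product of absolute value $2(d!)^2/((d-l)!(d+l)!)\le2$, and each of the four remaining factors is $O(1/v)$. If $v\in\{2,3,5,6\}$, the products $\prod_{l\le d}|1-v/l^2|$ are nonzero and converge to a nonzero limit. Fix an integer $\kappa\ge2$ with $(3/2)^\kappa\ge108\Lambda\sqrt\kappa$.

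Let $\mu$ choose $j\in\{\kappa,\dots,2m\}$ with probability $\sigma_j$ proportional to $j^{-3}$, and then choose a uniform $j$-element set. Put $\sigma_j=0$ for $j<\kappa$. The expected size is at most $\kappa^3\sum_{j\ge\kappa}j^{-2}\le2\kappa^2$. Given $Z$, call $(a,b)=(|x\cap Z|,|x\setminus Z|)$ the \emph{type} of $x$. The mass of a type is
\[
\mu(a,b)=\sigma_{a+b}h(a,b),\qquad h(a,b)=\binom ma\binom mb\Big/\binom{2m}{a+b}.
\]
We define $\psi$ on types and spread its mass uniformly within each type. The average over a type of a monomial with $i$ variables in $Z$ and $i'$ outside $Z$ is a constant multiple of $\binom ai\binom b{i'}$. It is thus enough that $\psi$ annihilate polynomials in $(a,b)$ of total degree less than $d$. We set $\psi=\sum_{b=\kappa}^m\psi_b$, with $\psi_b$ defined as follows.

\emph{Case 1: $b\ge2d$.} Let $\psi_b$ put mass $(-1)^u\binom du\mu(0,b)$ on $(u,b-u)$ for $u=0,\dots,d$. This is a finite difference of order $d$, so it annihilates the required polynomials. For $1\le u\le d$,
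\[
\frac{\mu(u,b-u)}{\mu(0,b)}=\frac{\binom mu\binom bu}{\binom{m-b+u}u}\ge\binom bu\ge2^u\binom du.
\]
Hence $|\psi_b|\le\mu/2$ on types with $a\ge1$.

\emph{Case 2: $b<2d$.} Let $\psi_b$ put mass $\mu(0,b)$ on $(0,b)$ and mass $-\lambda_v\mu(0,b)$ on $(\kappa v,b+\kappa v)$ for $v\in V$. These are valid types, since $\kappa v\le m/2$ and $b\le m/2$. By \eqref{interp}, $\psi_b$ annihilates the required polynomials. For $0\le u<m/2$ and $j=b+2u$,
\[
\frac{h(u+1,b+u+1)}{h(u,b+u)}=\frac{(j+1)(j+2)}{4(u+1)(b+u+1)}\cdot\frac{(2m-j)^2-b^2}{(2m-j)^2-(2m-j)}.
\]
The last fraction is at least one, because $b^2+b\le4d^2\le m$ implies $b^2\le2m-j$. Multiplying these inequalities gives, for $u=\kappa v$,
\[
\frac{h(u,b+u)}{h(0,b)}\ge4^{-u}\binom{b+2u}u=4^{-u}\binom{2u}u\prod_{i=1}^b\frac{2u+i}{u+i}\ge\frac{(3/2)^\kappa}{2\sqrt{\kappa v}},
\]
where we used $b,u\ge\kappa$. Also $\sigma_{b+2u}/\sigma_b\ge(3v)^{-3}$. Therefore
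\[
\frac{\mu(u,b+u)}{\mu(0,b)}\ge\frac{(3/2)^\kappa}{54\sqrt\kappa\,v^{7/2}}\ge2|\lambda_v|,
\]
and again $|\psi_b|\le\mu/2$ on types with $a\ge1$.

Within each case, the measures $\psi_b$ lie on distinct parallel lines. A type with $a\ge1$ thus receives at most two contributions, so $|\psi|\le\mu$ there. On types with $a=0$ we have $\psi=\mu$ by construction.
\end{proof}

The bound $|\psi|\le\mu$ is preserved under products, and this lets us reach higher degrees.

\begin{prop}\label{prop:hard}
There are absolute constants $g_0\ge8$ and $\gamma>0$ such that the following holds. Let $N,k$ be positive integers with $g=\min\{\sqrt N,N/k\}\ge g_0$. Then there are an integer $\ell\le N/4$ and a probability measure $\mu$ on $\{0,1\}^N$ with
\[
\ell\ge\gamma g^2\big(1+\ip{\mu}{|x|}\big)
\]
such that each $\ell$-element set $R\subseteq[N]$ admits a signed measure $\psi_R$ satisfying
\[
|\psi_R|\le\mu,\qquad\psi_R(x)=\mu(x)\text{ if }x\subseteq R,\qquad\ip{\psi_R}{f}=0\text{ for }f\in\cP_k.
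\]
\end{prop}
\begin{proof}
Take $g_0=51\kappa$ and put
\[
d=\lfloor g/(17\kappa)\rfloor,\qquad m=2\kappa d^2,\qquad t=\lfloor N/(4m)\rfloor,\qquad\ell=tm.
\]
Then $d\ge3$ and $4m\le g^2\le N$. Hence $t\ge N/(8m)$ and $td\ge N/(16\kappa d)>k$.

Choose $2t$ disjoint blocks of $2m$ coordinates. Let $\mu$ be the product of the measures of Proposition \ref{prop:block} on these blocks, with all other coordinates zero. Then $1+\ip{\mu}{|x|}\le5\kappa^2t$, and $\ell/(5\kappa^2t)=2d^2/(5\kappa)\ge\gamma g^2$ for a suitable absolute $\gamma$.

If $|R|=tm$, at least $t$ blocks contain at most $m$ elements of $R$. In each of $t$ such blocks, choose an $m$-element set $Z$ disjoint from $R$, and replace that factor of $\mu$ by the corresponding $\psi$. Let $\psi_R$ be the resulting product. The first two properties hold factor by factor. A monomial of degree at most $k<td$ has degree less than $d$ in one of the chosen blocks, so $\psi_R$ annihilates it.
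\end{proof}

\begin{thm}\label{thm:deg}
For $1\le k\le n$, we have $\Gamma(\cP_k)=\Theta(\min\{n,n^2/k^2\})$.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:degup}. Let $g=\min\{\sqrt n,n/k\}$. If $g<g_0$, the bound $\Gamma(\cP_k)\ge1$ suffices. Otherwise apply Proposition \ref{prop:hard} with $N=n$. The measures $\mu-\psi_R$ are probability measures, are $\cP_k$-consistent, and have zero recourse cost in their respective scenarios of $\HS(n,\ell)$. Theorem \ref{thm:eq} gives $\zLC(\cP_k)\le\ip{\mu}{|x|}\le\zIP/(\gamma g^2)$.
\end{proof}

\subsection{Arbitrary Liftings}

We next show that no choice of functions improves on Theorem \ref{thm:dimup}. We place a hard instance on a random subset of the variables, using Sherstov's pattern matrix construction \cite{She}. Chan et al.\ \cite{CLRS} use a similar strategy to pass from a hierarchy to arbitrary linear formulations of constraint satisfaction problems. This step gives only approximate consistency, which we must repair without incurring recourse cost. For that purpose we use the following reweighting theorem of Cohen et al.\ \cite[Theorem 2]{Coh}, stated with every leverage score bound equal to $8M/|\Omega|$.

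\begin{quote}
Let $\mathcal V$ be a space of real functions of dimension at most $M$ on a finite set $\Omega$ with the uniform probability measure. There is a function $\tau:\Omega\to[0,1]$ with $\Pr(\tau\ne1)\le1/8$ such that an orthonormal basis of $\{\tau f:f\in\mathcal V\}$, written as a vector $\Phi$, satisfies $\|\Phi(\omega)\|_2^2\le8M$ for all $\omega\in\Omega$.
\end{quote}

\begin{thm}\label{thm:dim}
For $n+1\le M\le2^n$, we have $\Gamma_M=\Theta(\min\{n,n^2/\log^2M\})$.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:dimup}. For the lower bound we may assume $n\ge4$. Let $\dim\cL\le M$ and put
\[
N=\lfloor n/4\rfloor,\qquad k=\lceil2\log(12MN)\rceil,\qquad g=\min\{\sqrt N,N/k\}.
\]
Since $k=O(\log M)$, it suffices to show $\Gamma(\cL)\ge\gamma g^2/2$ when $g\ge g_0$. In that case $k\le N/8$, and so
\begin{equation}\label{small}
16M\le2^k\le e^{N/8}.
\end{equation}
Take $\ell$, $\mu$ and $\psi_R$ from Proposition \ref{prop:hard}.

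\emph{Step 1: embedding the instance.}
Label $4N$ of the variables by triples $(i,j,\epsilon)\in[N]\times\{1,2\}\times\{0,1\}$. For $\omega\in\Omega=\{0,1\}^{N\times2}$, let $x(\omega)$ have entry $\omega_{ij}\oplus\epsilon$ at $(i,j,\epsilon)$ and zero at the unlabeled positions. Here $\oplus$ is addition modulo 2. Apply the reweighting theorem to the functions $f(x(\omega))$, $f\in\cL$, to obtain $\tau$ and $\Phi$.

A \emph{selection} $J$ consists of one variable $(i,j_i,\epsilon_i)$ for each $i\in[N]$. Let $x_J(\omega)\in\{0,1\}^N$ be the selected entries of $x(\omega)$. Every point of $\{0,1\}^N$ has $2^N$ preimages under $x_J$. For a signed measure $\psi$ on $\{0,1\}^N$, put $\psi^J(\omega)=2^{-N}\psi(x_J(\omega))$.

\emph{Step 2: choosing the selection.}
Write $\Phi(\omega)=\sum_T\hat\Phi(T)(-1)^{\sum_{(i,j)\in T}\omega_{ij}}$, where $T\subseteq[N]\times\{1,2\}$. For $A\subseteq[N]$ let $A_J=\{(i,j_i):i\in A\}$. The average of $\Phi$ over the preimage of $v\in\{0,1\}^N$ is
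\[
\sum_{A\subseteq[N]}\hat\Phi(A_J)(-1)^{\sum_{i\in A}(v_i+\epsilon_i)}.
\]
Let $\Psi_J(v)$ be the part of this sum with $|A|>k$. The remaining part has degree at most $k$ in $v$, so for every $R$,
\[
\Delta_R:=\ip{\psi_R^J}{\Phi}=\ip{\psi_R}{\Psi_J},\qquad\|\Delta_R\|_2\le\ip{\mu}{\|\Psi_J\|_2}.
\]
Choose $J$ uniformly. A fixed $T$ has the form $A_J$ with probability at most $2^{-|T|}$. Averaging first over the $\epsilon_i$ and then over the $j_i$ gives, for each $v$,
\[
\bE_J\|\Psi_J(v)\|_2^2\le2^{-k}\sum_T\|\hat\Phi(T)\|_2^2\le2^{-k}M.
\]
Moreover, $\bE_J\mu^J$ is uniform on $\Omega$, so $\bE_J\,\mu^J(\tau\ne1)\le1/8$. By the Cauchy--Schwarz and Markov inequalities, some selection $J$ satisfies both
\begin{equation}\label{select}
\|\Delta_R\|_2\le2\sqrt{2^{-k}M}\ \text{ for all }R,\qquad\mu^J(\tau\ne1)\le1/2.
\end{equation}
Fix this $J$. Consider $\HS(N,\ell)$ on the selected variables, where all other variables have zero cost and appear in no constraint. This is a covering SIP with $\zIP=\ell+1$.

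\emph{Step 3: restoring exact consistency.}
Let $\Omega'=\{\omega:|x_J(\omega)|>N/4\}$. Its complement has uniform probability at most $e^{-N/8}$ by Hoeffding's inequality. By \eqref{small},
\[
\Sigma:=\bE[\one_{\Omega'}\Phi\Phi^\top]\succeq(1-8Me^{-N/8})I\succeq\tfrac12I.
\]
Define
\[
\nu_R(\omega)=\tau(\omega)\Big[\mu^J(\omega)-\psi_R^J(\omega)+4^{-N}\one_{\Omega'}(\omega)\Big(\frac1N+\Phi(\omega)^\top\Sigma^{-1}\Delta_R\Big)\Big].
\]
By \eqref{select}, $|\Phi^\top\Sigma^{-1}\Delta_R|\le12M2^{-k/2}\le1/N$, so $\nu_R\ge0$. If $x_J(\omega)\subseteq R$, then $\omega\notin\Omega'$ because $\ell\le N/4$, and hence $\nu_R(\omega)=0$.

For $f\in\cL$, write $\tau(\omega)f(x(\omega))=a^\top\Phi(\omega)$. In $\sum_\omega\nu_R(\omega)f(x(\omega))$, the term $-\psi_R^J$ contributes $-a^\top\Delta_R$, and the term containing $\Sigma^{-1}$ contributes $a^\top\Delta_R$. Therefore
\[
\sum_\omega\nu_R(\omega)f(x(\omega))=\sum_\omega\tau(\omega)\Big[\mu^J(\omega)+\frac{4^{-N}}N\one_{\Omega'}(\omega)\Big]f(x(\omega)),
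\]
which does not depend on $R$. For $f=1$ this value is at least $1/2$, by \eqref{select}. For $f=c^\top x$ it is at most $\ip{\mu}{|x|}+1$, since $c^\top x(\omega)=|x_J(\omega)|\le N$.

Normalizing the $\nu_R$ and mapping them by $\omega\mapsto x(\omega)$ thus gives an $\cL$-consistent family with zero recourse cost. By Theorem \ref{thm:eq},
\[
\zLC(\cL)\le2\big(\ip{\mu}{|x|}+1\big)\le\frac{2\zIP}{\gamma g^2}.\qedhere
\]
\end{proof}

\subsection{Liftings That Depend on the First-Stage Cost}

The preceding proof chooses $c$ after the lifting. We now reverse this order. Let $M(n,\alpha)$ be the least $M$ such that, for every rational $c\ge0$, some lifting of dimension at most $M$ satisfies $\zIP\le\alpha\zLC(\cL)$ on all covering SIPs with first-stage cost $c$.

The answer coincides with the complexity of approximate brute-force search studied by Esmer et al.\ \cite{Esm}. Put $\beta=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. They prove \cite[Lemma 4.2]{Esm} that for fixed $\alpha>1$ and any positive integer weights on $[n]$, there is a family of at most $(1+\beta)^{n+o(n)}$ sets such that each $x\subseteq[n]$ lies in a member whose weight is at most $\alpha$ times that of $x$. The upper bound below is a direct consequence. The lower bound shows that arbitrary real functions do no better.

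\begin{thm}\label{thm:cost}
For each fixed $\alpha>1$, we have $M(n,\alpha)=(1+\beta)^{n+o(n)}$.
\end{thm}
\begin{proof}
Scale $c$ to be integral, take the family above for the items of positive cost, and add the items of zero cost to every member. Assign to each $x$ a member $F(x)\supseteq x$ with $c^\top F(x)\le\alpha c^\top x$. Let $\cL$ be spanned by $\cP_1$ and the indicators of the fibers of $F$. For an $\cL$-consistent family, the distribution $\nu$ of $F(x)$ is the same under every $\mu_s$, and it satisfies \eqref{goal}. This proves the upper bound.

For the lower bound take $c=(1,\dots,1)$. Put $a=\beta/(1+\beta)$, $w=\lfloor an\rfloor$ and $\ell=\lfloor\alpha w\rfloor$. Since $(\alpha-1)\beta<1$, we have $\alpha a<1$ and $\ell<n$. Suppose that $\cL$ has dimension $M<\binom nw/\binom\ell w$, and consider the points $\phi(x)\in\bR^{M-1}$ with $|x|=w$. By Rado's centerpoint theorem \cite{Rad}, there is a point $\xi$ such that every closed halfspace containing $\xi$ contains at least a fraction $1/M$ of these points.

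For each $\ell$-element set $R$, the fraction of the points with $x\subseteq R$ is less than $1/M$. Hence $\xi$ cannot be strictly separated from the other points, that is,
\[
\xi\in\conv\{\phi(x):|x|=w,\ x\not\subseteq R\}.
\]
These convex combinations form an $\cL$-consistent family for $\HS(n,\ell)$ of cost $w$. Thus $\alpha\zLC(\cL)\le\alpha w<\ell+1=\zIP$, and so $M(n,\alpha)\ge\binom nw/\binom\ell w$. With $\mathcal H(t)=-t\ln t-(1-t)\ln(1-t)$, Stirling's formula gives
\[
\frac1n\ln\frac{\binom nw}{\binom\ell w}\to\mathcal H(a)-\alpha a\,\mathcal H(1/\alpha)=\mathcal H(a)+a\ln\beta=\ln(1+\beta).\qedhere
\]
\end{proof}

For large $\alpha$ we have $\beta\sim1/(e\alpha)$. Together with Theorem \ref{thm:dim}, this shows that knowledge of $c$ lowers the dimension needed for a large fixed ratio $\alpha$ from $2^{\Theta(n/\sqrt\alpha)}$ to $2^{\Theta(n/\alpha)}$.

\section{Conclusion}

Lifted Lagrangian cuts attain exactly the corresponding Lagrangian dual bound. For covering SIPs, we have determined the worst-case quality of this bound up to an additive constant for ordinary cuts, and up to a constant factor for every degree and for the best lifting of every dimension. The guarantees hold for any number of scenarios and do not require relatively complete recourse.

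Two limitations suggest further work. First, our lower bounds use exponentially many scenarios, and we have not determined the worst-case ratio when $|S|$ is polynomial in $n$. Second, they concern liftings chosen without knowledge of the scenarios. Some such restriction is necessary, since adding finite-valued recourse functions $Q_s$ to $\cL$ closes the gap by \eqref{primal}. It would be useful to have comparable approximation bounds for methods such as that of \cite{AD}, which select functions from a tractable family during the solution process.

\end{document}
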